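# The Cost of Heterogeneous Ending Times in Markovian Network Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-commodity Markovian network equilibrium of Yu, Calderone, Li, Ratliff and Açıkmeşe, each ending time has its own flow and its own dynamic program. The formulation and the cost of an iteration therefore grow quadratically with the horizon $T$. In a deterministic network, commodities with a common origin can be merged and the growth is linear. We ask whether this remains possible with random transitions. We attach an entropy $\eta$ to each transition kernel and show that the polytope of aggregate flows has $2^{(\eta/2+o(1))T^2}$ vertices. If $\eta>0$, every linear formulation has $\Omega(T^2)$ inequalities and every exact arithmetic algorithm makes $\Omega(T^2)$ comparisons, although the input has only $O(T)$ numbers. These bounds are unconditional. If $\eta=0$, the linearized problem can be solved in $o(T^2)$ operations. We compute $\eta$ for all two-state kernels, find its order for random kernels, and quantify what approximation can save.

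*Key words:* Wardrop equilibrium, Markov decision process, extension complexity

## 1 Introduction

Multi-commodity models of network equilibrium track different groups of users separately, although congestion depends only on their total flow. Much of this bookkeeping is often avoidable. In routing games, all users with the same origin can be represented by a single flow, and origin-based traffic assignment is built on this fact [4].

In an MDP routing game, each user solves a Markov decision process (MDP) whose costs depend on congestion [7]; see [15,16] for later developments. Yu et al. [29] introduced a multi-commodity version in which players share the transitions and costs but stop at different times. With $S$ states, $A$ actions and $T$ ending times, their formulation has order $T^2SA$ variables. Their complexity bounds are $T$ times those for a single commodity [29, Thms. 3 and 4]. Yet the aggregate flow has only $TSA$ coordinates.

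This raises two questions: a) can the commodities be merged into a smaller formulation, at least when all players start at the same time, and b) can their dynamic programs share work?

Known lower bounds for MDPs do not answer them. Those of [8] count accesses to the input and cannot exceed its size. Those of [2] concern horizons written in binary, and those of [21] concern updates to an MDP under the strong exponential time hypothesis. To our knowledge, no bound superlinear in $T$ was known for either question. Our contributions are as follows.

1. We define an entropy of the transition kernel that determines the number of extreme aggregate flows. The linearized problem needs order $T^2$ operations **if and only if** the entropy is positive. In that case the formulation of [29] also has optimal order in $T$.
2. We give a formula for the entropy of every two-state kernel. One fair coin suffices to make it positive. For large random kernels of the kind tested in [29], their formulation is optimal up to an absolute constant, in $S$ as well as $T$.
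3. For a class of positive kernels that includes these random ones, the smallest formulation with error $\epsilon$ has size $\Theta(T\min\{T,\log(1/\epsilon)\})$. Without positivity, size $T^{2-o(1)}$ can be necessary even at inverse-polynomial error.

Section 2 recalls the model, and Section 3 introduces the entropy. Section 4 treats formulations and algorithms, Section 5 gives examples, and Section 6 lists what remains open. Proofs are collected in the appendix.

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\log$ for the binary logarithm. Inequalities between vectors are componentwise.

## 2 Preliminaries and background

A kernel $P$ assigns a probability row vector $P_{sa}\in\mathbb R^S$ to each state $s\in[S]$ and action $a\in[A]$. A cost $c\in\mathbb R^{S\times A}$ defines the Bellman operator
$$[F_c(v)]_s=\min_{a}\,(c_{sa}+P_{sa}v).$$
It is monotone and concave, and $F_c(v+\alpha\mathbf 1)=F_c(v)+\alpha\mathbf 1$. For a sequence of costs, put
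$$G_{c_1,\dots,c_k}=F_{c_1}\circ\cdots\circ F_{c_k}.$$
Under a policy $\pi\in[A]^{k\times S}$ and a terminal cost $v$, the expected total costs from the $S$ states form an affine map $L_\pi(v)=d_\pi+P_\pi v$. By backward induction, $G_{c_1,\dots,c_k}\le L_\pi$ for all $\pi$, and at each $v$ some $\pi$ gives equality in all components [23].

Let $\mathbb T\subseteq[T]$ be the set of ending times, with $T\in\mathbb T$. A mass $p^\tau_s$ of players starts in state $s$ at time 1 and stops after acting at time $\tau$. Their flow $y^\tau$ vanishes after time $\tau$ and satisfies
$$\sum_a y^\tau_{1sa}=p^\tau_s,\qquad \sum_a y^\tau_{t+1,sa}=\sum_{s',a}P_{s'as}\,y^\tau_{ts'a}\quad(t<\tau),\qquad y^\tau\ge0. \tag{1}$$
Let $Y\subset\mathbb R^{T\times S\times A}$ be the polytope of aggregate flows $y=\sum_\tau y^\tau$. System (1) has $WSA$ inequalities, where
$$W=\sum_{\tau\in\mathbb T}\tau .$$
In particular, $W=T(T+1)/2$ when $\mathbb T=[T]$.

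For continuous, strictly increasing costs $\phi_{tsa}$, the *equilibrium flow* is the minimizer over $Y$ of $\sum_{t,s,a}\int_0^{y_{tsa}}\phi_{tsa}(\alpha)\,d\alpha$ [29, Thm. 2]. Each iteration of the multi-commodity algorithms in [29] solves the *linearized problem*
$$m(u)=\min_{y\in Y}\langle u,y\rangle \tag{2}$$
with $W$ steps of backward induction and $W$ steps of forward induction.

A *formulation* of a polytope $Z$ is a system of linear equations and inequalities whose solution set has $Z$ as an affine image. Its *size* is the number of inequalities. If $\phi_{tsa}(\alpha)=\alpha+u_{tsa}$, the equilibrium flow is the Euclidean projection of $-u$ onto $Y$. Hence any linear system that replaces (1) for all costs must be a formulation of $Y$.

**Lemma 1** ([11,28]). *Suppose a polytope $Z$ has a formulation of size $r$.*

*(a) $Z$ has at most $2^r$ vertices.*

*(b) If $z_j\in Z$ and the affine functions $\ell_i$ are nonnegative on $Z$, then the matrix $[\ell_i(z_j)]$ is a sum of at most $r+1$ nonnegative matrices of rank one.*

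## 3 Entropy of a Markovian network

In this section we count the vertices of $Y$ and then give a one-step test for the count to be large.

### 3.1 Extreme aggregate flows

We use the demand pattern of the experiments in [29, Sec. 5.2].

**Assumption 1.** $p^\tau_s>0$ for all $\tau\in\mathbb T$ and $s\in[S]$.

All commodities face the same costs. Nevertheless, each can be given its own arbitrary terminal cost. The device is potential-based shaping [20], with a potential that changes at every step.

**Lemma 2.** *Let $c\in\mathbb R^{T\times S\times A}$, $b_1,\dots,b_T\in\mathbb R^S$ and $b_0=0$. Put $u_{tsa}=c_{tsa}+P_{sa}b_t-b_{t-1,s}$. Then every solution of (1) satisfies*
$$\langle u,y^\tau\rangle=\langle c,y^\tau\rangle+\sum_{s,a}y^\tau_{\tau sa}P_{sa}b_\tau ,$$
*and consequently*
$$m(u)=\sum_{\tau\in\mathbb T}p^\tau\cdot G_{c_1,\dots,c_\tau}(b_\tau).\tag{3}$$

**Proof.** By (1), the two sums involving $b_t$ cancel for each $1\le t<\tau$. Minimizing over each $y^\tau$ gives (3). ∎

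A *piece* of a continuous piecewise affine map is an affine map that agrees with it on a nonempty open set. At every point the map agrees with one of its pieces. So the number of pieces of a composition is at most the product of the numbers for its factors.

**Definition 1.** Let $R_k$ be the largest number of pieces of $G_{c_1,\dots,c_k}$ over all costs. The *entropy* of $P$ is
$$\eta=\lim_{k\to\infty}\frac{\log R_k}{k}\in[0,\,S\log A].$$

The limit exists because $R_{j+k}\le R_jR_k$. The definition is modeled on the lap-number formula for the entropy of an interval map [18], which was applied to neural networks in [6]. Here the kernel is fixed and the costs may change at every step.

**Theorem 1.** *Under Assumption 1, the number $V$ of vertices of $Y$ satisfies*
$$\eta W\le\log V\le(\eta+\delta)W+CT$$
*for every $\delta>0$, where $C$ depends only on $P$ and $\delta$.*

**Proof.** Given in Appendix A.1.

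The lower bound has no error term and holds for every set of ending times. Each step of each commodity contributes $\eta$ independent bits, even though only the aggregate flow is observed.

### 3.2 Folding

A zero $v$ of $F_c$ is *regular* if each state has a unique minimizing action at $v$ and the corresponding rows of $P$ form an invertible matrix.

**Definition 2.** The *folding number* $N$ of $P$ is the largest number of regular zeros of $F_c$ over all $c$. We set $N=1$ if there are none.

**Lemma 3.** *We have $\eta\ge\log N$. Moreover, $N\ge2$ if two one-step policies differ in a single state and their transition matrices have determinants of strictly opposite signs.*

**Proof.** Given in Appendix A.2.

Repeated folding is a known source of exponentially many pieces, both for polygons [5] and for networks with designed weights [19]. The sign test is familiar from linear complementarity [24]. Lemma 3 shows that for a given kernel, the folding can be iterated using the costs alone.

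**Remark 1.** For a deterministic kernel, each component of $G_{c_1,\dots,c_k}$ has the form $\min_{s'}(d_{ss'}+v_{s'})$ over the reachable states $s'$. Thus $R_k\le S^S$ and $\eta=0$. In this case $Y$ has a formulation of size $O(TS^2A)$. Use one flow per origin, with a sink for each ending time, and recover the commodities by path decomposition.

## 4 Optimal formulations and algorithms

We now answer the two questions of the introduction, and then consider approximate formulations.

### 4.1 Exact solution

Fix $P$, $\mathbb T$ and $p$. An *algorithm* is a finite computation tree with real input $u$. It may use real constants, the four arithmetic operations, and two-way comparisons.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) Every formulation of $Y$ has size at least $\eta W$.*

*(b) Every algorithm that computes the value of (2), or a minimizer of (2), or the equilibrium flow for $\phi_{tsa}(\alpha)=\alpha+u_{tsa}$, makes at least $\eta W$ comparisons on some input.*

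*(c) For every $\delta>0$, problem (2) can be solved in $\kappa(\eta+\delta)W+CT$ operations. Here $\kappa$ depends only on $S$, and $C$ only on $P$ and $\delta$.*

**Proof.** Given in Appendix A.3.

For a fixed kernel and $\mathbb T=[T]$, this is a dichotomy. If $\eta>0$, solving one dynamic program per ending time is optimal up to a constant factor, and so is formulation (1). If $\eta=0$, problem (2) takes $o(T^2)$ operations.

### 4.2 Approximate formulations

In this subsection $\mathbb T=[T]$.

**Definition 3.** An *$\epsilon$-formulation* is a formulation of a polytope $Z$ such that
$$\Big|\min_{z\in Z}\langle u,z\rangle-m(u)\Big|\le\epsilon T\|u\|_\infty\quad\text{for all }u.$$

Thus $\epsilon$ is the error per commodity. Equivalently, $Y$ and $Z$ are within Hausdorff distance $\epsilon T$ in the $\ell_1$ norm.

**Theorem 3.** *Suppose all entries of $P$ are positive, $N\ge2$, and $p^\tau=\mathbf 1$ for all $\tau$. For $T\ge8$ and $0<\epsilon\le\epsilon_0$, the smallest $\epsilon$-formulation has size*
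$$\Theta\big(T\min\{T,\log(1/\epsilon)\}\big).$$
*The implied constants and $\epsilon_0>0$ depend only on $P$.*

**Proof.** Given in Appendix A.4.

The upper bound pools all players who are far from their ending times, using a standard rolling-horizon estimate [1]. The lower bound shows that this pooling has optimal order.

For positive kernels, the quadratic size therefore appears only at exponentially small error. For general kernels it appears much earlier.

**Theorem 4.** *For $T$ ranging over the powers of two, there are games with $A=2$, $S=T^{o(1)}$ and unit mass per ending time, all starting in one state, for which every $T^{-6}$-formulation has size at least $T^{2-o(1)}$.*

**Proof.** Given in Appendix A.5.

Each single commodity in these games has a formulation of size $T^{1+o(1)}$. The proof makes half of the commodities carry separate copies of a matrix of Kwan, Sauermann and Zhao [14].

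## 5 Examples

We evaluate the entropy for the smallest networks and bound it for the two families of kernels used in [29].

### 5.1 Two-state and ride-sharing networks

**Theorem 5.** *Let $S=2$. Let $n+1$ be the greatest length of a strictly decreasing sequence of numbers $P_{sa1}$ in which the state $s$ alternates. Then $N=\max\{n,1\}$ and $\eta=\log N$.*

**Proof.** Given in Appendix A.6.

For example, let a player in state 1 choose the next state, and let a player in state 2 toss a fair coin under both actions. The sequence $1,\frac12,0$ gives $\eta=1$. For $\mathbb T=[T]$, the smallest formulation of $Y\subset\mathbb R^{4T}$ has between $T(T+1)/2$ and $2T(T+1)$ inequalities.

In the ride-sharing kernel of [29, Sec. 5.1], a driver on an undirected graph either moves to a chosen neighbor or waits. Waiting leads to a uniformly random node of the closed neighborhood. Suppose the nodes can be partitioned into a triangle $\{1,2,3\}$ and any number of edges and cycles. Then $\eta\ge1$.

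To see this, let the nodes outside the triangle permute along their edges and cycles. Let node 1 wait, node 2 move to 3, and node 3 move to either 1 or 2. Both transition matrices are block triangular, with the same permutation block. Their triangle blocks have determinants $\pm1/(\deg(1)+1)$, so Lemma 3 applies.

### 5.2 Random networks

The experiments in [29, Sec. 5.2] use $A=10$. They draw the entries of $P$ independently and uniformly from $[0,1]$ and normalize the rows.

**Theorem 6.** *For this random kernel with $A\ge10$, we have $\eta\ge\log N\ge S/25$ with probability tending to one as $S\to\infty$.*

**Proof.** Given in Appendix A.7.

On this event, with $A=10$ and Assumption 1, formulation (1) is within a factor of 250 of the smallest possible. This holds simultaneously for all horizons and all sets of ending times.

## 6 Conclusion

The extra factor $T$ in the formulation and linearized problem of [29] is unavoidable whenever the kernel has positive entropy. For the linearized problem, positive entropy is also necessary.

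Some questions remain. We do not know whether zero entropy always gives a subquadratic formulation. Vertex counting yields at most $WS\log A$, whereas (1) has size $WSA$. Finally, Theorem 2(b) concerns exact computation and does not exclude faster algorithms for approximate equilibria.

## A Appendix

### A.1 Proof of Theorem 1

*Lower bound.* We claim that there are costs $c_1,\dots,c_T$ such that $G_\tau=G_{c_1,\dots,c_\tau}$ has at least $2^{\eta\tau}$ pieces for every $\tau\le T$. The argument is in the spirit of Pliss's lemma [22].

Suppose the claim fails. Then every cost sequence of length $T$ has a prefix, of some length $\tau$, with $n<2^{\eta\tau}$ pieces. There are finitely many such pairs $(n,\tau)$, so the largest value $\eta'$ of $(\log n)/\tau$ satisfies $0\le\eta'<\eta$. Any sequence of length $k$ splits into such prefixes and a remainder shorter than $T$. Hence $R_k\le2^{\eta'k}A^{ST}$ for all $k$, contradicting Definition 1.

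Next, $p^\tau\cdot G_\tau$ has at least as many pieces as $G_\tau$. Indeed, let $L,L'$ be pieces of $G_\tau$ with $p^\tau\cdot L=p^\tau\cdot L'$. Concavity gives $L'\ge G_\tau$ everywhere, so $L'\ge L$ on an open set. Since $p^\tau$ is positive, $L'=L$ on that set, and hence everywhere.

Fix these costs and regard (3) as a function of $(b_1,\dots,b_T)$. Its summands depend on disjoint variables, and distinct pieces of a concave function have distinct gradients. So it has at least $\prod_{\tau}2^{\eta\tau}=2^{\eta W}$ pieces. On the other hand, $u$ is affine in $b$, so this function is a minimum of $V$ affine functions. Therefore $V\ge2^{\eta W}$.

*Upper bound.* A vertex of $Y$ is the unique minimizer of (2) for some $u$. It is therefore produced by any choice of optimal policies for the commodities.

Cut time into blocks of length $k$. For each complete block, choose a *menu* of at most $R_k$ policies whose maps $L_\pi$ are the pieces of that block's operator. For every terminal cost, some policy on the menu is optimal from all states. Thus commodity $\tau$ has an optimal policy consisting of $\lfloor\tau/k\rfloor$ menu entries and fewer than $k$ further steps.

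Each block has at most $2^{A^{Sk}}$ possible menus. Counting the menus, the entries and the final steps gives
$$\log V\le\frac{\log R_k}{k}\,W+T\big(A^{Sk}+Sk\log A\big).$$
Choose $k$ with $(\log R_k)/k\le\eta+\delta$. ∎

### A.2 Proof of Lemma 3

For the first statement, assume $N\ge2$. Let $z_1,\dots,z_N$ be regular zeros of $F_c$, with policies $\pi_i$ and invertible matrices $M_i$. The policies are distinct, since each determines its zero.

By continuity there are $\rho,g>0$ such that, at each point $z_i+M_i^{-1}w$ with $\|w\|_\infty<\rho$, the actions of $\pi_i$ beat all others by at least $g$. At such a point $F_c$ takes the value $w$. Choose $\Lambda\ge2$ so that all these points have norm less than $\Lambda\rho$, and put $c_t=\Lambda^tc$.

Given a word $(i_1,\dots,i_k)\in[N]^k$ and $\|w_0\|_\infty<\Lambda\rho$, define
$$w_t=\Lambda^tz_{i_t}+M_{i_t}^{-1}w_{t-1}.\tag{A.1}$$
Since $F_{\lambda c}(\lambda v)=\lambda F_c(v)$ for $\lambda>0$, induction gives
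$$\|w_t\|_\infty<\Lambda^{t+1}\rho,\qquad F_{c_t}(w_t)=w_{t-1},$$
with $\pi_{i_t}$ optimal at $w_t$ by a margin of at least $g$.

The inverse of the affine map $w_0\mapsto w_k$ is therefore a piece of $G_{c_1,\dots,c_k}$. This piece has a unique zero, and backward induction from that zero recovers the word. Hence $R_k\ge N^k$.

For the second statement, let the policies use actions $a$ and $a'$ in state $s$, with determinants $D>0>D'$. The cofactor vector $\xi$ of row $s$ is orthogonal to the common rows, and $P_{sa}\xi=D$, $P_{sa'}\xi=D'$. Give cost 0 to the common actions, cost 1 to $a$ and $a'$ in state $s$, and a sufficiently large cost to everything else. Then $-\xi/D$ and $-\xi/D'$ are distinct regular zeros. ∎

### A.3 Proof of Theorem 2

(a) Combine Theorem 1 with Lemma 1(a).

(b) We count leaves, in the manner of [10]. For each vertex $y$, the inputs for which $y$ is the unique minimizer of (2) form a nonempty open set $U_y$. Some leaf is reached by a subset of $U_y$ of positive measure. The output at that leaf is a rational function of $u$. It must therefore be identically $\langle u,y\rangle$, or identically $y$, according to the task. Distinct vertices need distinct leaves, so some execution makes at least $\log V$ comparisons.

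The equilibrium flow equals $y$ whenever $u+y\in U_y$, so the same argument applies to it.

(c) Use the blocks and menus of Appendix A.1. A policy $\pi$ gives a piece if the polyhedron $\{v:L_\pi(v)\le L_{\pi'}(v)\ \forall\pi'\}$ has an interior point, and every piece arises this way. So each menu can be found in a number of operations bounded in terms of $S,A,k$.

Consider the at most $SR_k^2$ hyperplanes $[L_\pi(v)]_s=[L_{\pi'}(v)]_s$ with $\pi,\pi'$ on the menu. On each cell of their arrangement, of any dimension, one menu entry is optimal throughout. Label the cell with that entry.

For $n$ hyperplanes in $\mathbb R^S$, the cell containing a given point can be found in $O_S(\log(2+n))$ operations, after preprocessing whose cost is bounded in terms of $n$ and $S$ [9,17]. A commodity can thus pass backward through a block in $O_S(1+\log R_k)$ operations: locate its value vector and apply $L_\pi$.

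In the forward pass, add its mass vector $x$ to an accumulator for that block and policy, and replace $x$ by $xP_\pi$. This takes $O_S(1)$ operations. By linearity, one forward induction per accumulator then gives the total flow of these commodities in the block. The fewer than $k$ final steps of each commodity are handled directly.

There are at most $W/k$ block crossings, and all other work is $O_{S,A,k}(T)$. Choose $k$ with $(1+\log R_k)/k\le\eta+\delta$. ∎

### A.4 Proof of Theorem 3

Let $\beta>0$ be the smallest entry of $P$.

*Upper bound.* Add to (1) the equations $y^\tau_t=y^T_t$ for $t\le\tau-H$. This describes a polytope $Z\subseteq Y$ with at most $T(H+1)SA$ distinct inequalities.

Write $\operatorname{sp}(v)=\max_sv_s-\min_sv_s$. The number $[F_c(v)-F_c(v')]_s$ lies between the smallest and the largest of the numbers $P_{sa}(v-v')$. Hence
$$\operatorname{sp}(F_c(v)-F_c(v'))\le(1-\beta)\operatorname{sp}(v-v').$$
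Let $\|u\|_\infty\le1$, and let $v^\tau_t$ be the optimal cost-to-go of commodity $\tau$, with $v^\tau_{\tau+1}=0$. The contraction gives $\operatorname{sp}(v^T_t)\le2/\beta$ for all $t$. For $\tau>H$ it then gives
$$\operatorname{sp}\big(v^T_{\tau-H+1}-v^\tau_{\tau-H+1}\big)\le2(1-\beta)^H/\beta .$$
Let commodity $\tau$ follow an optimal policy of commodity $T$ through time $\tau-H$, and its own optimal policy afterwards. The resulting flow lies in $Z$, and each unit of mass loses at most the displayed span. So $H=O(\log(1/\epsilon))$ suffices. Formulation (1) itself gives the bound $O(T^2)$.

*Lower bound.* Let $k$ be even with $8\le k\le T$. Repeat the costs $\Lambda c,\dots,\Lambda^kc$ of Appendix A.2 periodically. There are $n\ge T/4$ ending times in the second halves of complete blocks.

If such a $\tau$ has position $j$ in its block, choose $q=2^{k/2}$ words of length $j$. Allow $b_\tau$ to be any of the corresponding vectors $w_j$ in (A.1), with $w_0=0$. Set the other $b_t$ to zero. Lemma 2 turns each profile $\omega\in[q]^n$ into a cost $u(\omega)$ with $\|u(\omega)\|_\infty\le C\Lambda^k$, where $C$ depends only on $P$.

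Take two different words for one commodity. Run backward induction from their two terminal costs and from the midpoint of these costs. Call the third value vector minus the average of the first two the *gap*. By concavity and monotonicity it is always nonnegative.

At a step where the words differ, their optimal actions differ in some state. Every action there is worse than optimal by at least $g$ for one of the words, so that component of the gap is at least $g/2$. After any further backward step, all components are at least $\beta g/2$. Summing over the commodities in (3) gives
$$m\Big(\frac{u(\omega)+u(\omega')}2\Big)-\frac{m(u(\omega))+m(u(\omega'))}2\ \ge\ \frac{\beta g}{2}\,\operatorname{dist}(\omega,\omega'),\tag{A.2}$$
where $\operatorname{dist}$ is the Hamming distance.

Let $Z$ be as in Definition 3. If one vertex of $Z$ is optimal for both $u(\omega)$ and $u(\omega')$, it is optimal for their midpoint. The left side of (A.2) is then at most $2\epsilon TC\Lambda^k$. Provided $\epsilon\Lambda^k\le\beta g/(32C)$, this forces $\operatorname{dist}(\omega,\omega')\le n/2$.

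Each vertex thus serves at most $2^nq^{n/2}$ of the $q^n$ profiles. By Lemma 1(a), the size is at least $n(k/4-1)\ge Tk/32$. Take the largest admissible $k$. ∎

### A.5 Proof of Theorem 4

Let $n=2^r$ and $T=2n$. For $i,j\in\{0,1\}^r$, put
$$M_{ij}=\prod_q(i\cdot j-q)^2,$$
where $q$ runs over the multiples of $\lceil\sqrt r\rceil$ in $\{0,\dots,r\}$. Kwan, Sauermann and Zhao prove that at least $n^{1-o(1)}$ all-positive submatrices are needed to cover the positive entries of $M$ [14, proof of Thm. 3.1].

Expanding in the coordinates of $j$ gives $M_{ij}=\theta_i\cdot\chi_j$, where $\chi_j\in\{0,1\}^d$ lists the monomials of degree $O(\sqrt r)$. Both $d$ and $K=d\max_i\|\theta_i\|_\infty$ are $r^{O(\sqrt r)}=n^{o(1)}$, and $M_{ij}\le K$. Number the columns $1,\dots,n$, and put $\chi_j=0$ for all other integers $j$.

*The game.* There is an origin, $d$ junctions $e\in[d]$, and $2d$ absorbing states $(e,0),(e,1)$. The actions are 0 and 1. At the origin, action 0 stays and action 1 leads to a uniformly random junction. At junction $e$, action $a$ leads to $(e,a)$. Let $c_{tea}=K$ if $a\ne\chi_{t-1,e}$, and let all other costs be zero.

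For $n<\tau\le2n$ and a row $i$, let $b_\tau$ equal $d\theta_{ie}$ at $(e,1)$ and zero elsewhere. Set the other $b_t$ to zero. Lemma 2 gives a cost $u^{\tau,i}$ of norm at most $2K$.

Paying the penalty $K$ never helps. So a player of commodity $\tau$ who leaves the origin at time $j<\tau$ pays at least $\theta_i\cdot\chi_j\ge0$ in expectation. All other players also pay a nonnegative amount. Thus $m(u^{\tau,i})\ge0$.

For $n<\tau'\le2n$ and $j\in[n]$, let $y^{\tau',j}$ be the flow in which commodity $\tau'$ leaves at time $j$ and avoids penalties, while all others stay. The matrix
$$\widehat M=\big[\langle u^{\tau,i},y^{\tau',j}\rangle\big]$$
is block diagonal with $n$ copies of $M$. Covering its positive entries therefore takes at least $n^{2-o(1)}$ all-positive submatrices. Staying at the origin plays the role of the apex in the product theorem of [27].

*Approximation.* Let $Z$ have a $T^{-6}$-formulation of size $R-1$. We may assume that $R\le T^2$ and $T$ is large. Choose $z^{\tau',j}\in Z$ within $\ell_1$ distance $T^{-5}$ of $y^{\tau',j}$. The functions $\langle u^{\tau,i},\cdot\rangle+2KT^{-5}$ are nonnegative on $Z$. Their values at the chosen points form a matrix $\widetilde M$ within $4KT^{-5}$ of $\widehat M$ in every entry.

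By Lemma 1(b), $\widetilde M=\sum_{l\le R}\alpha_l\gamma_l^\top$ with nonnegative vectors. Rescale them so that $\|\alpha_l\|_\infty=\|\gamma_l\|_\infty\le\sqrt{2K}$.

A positive entry of $\widehat M$ is at least 1, so some term contributes at least $1/(2R)$ there. Both factors of that term are at least $\lambda=1/(2R\sqrt{2K})$. Hence the $R$ submatrices $\{\alpha_l\ge\lambda\}\times\{\gamma_l\ge\lambda\}$ cover the positive entries. They contain no zero of $\widehat M$, because
$$\lambda^2\ge\frac1{8KT^4}>4KT^{-5}.$$
Therefore $R\ge n^{2-o(1)}$. ∎

### A.6 Proof of Theorem 5

Put $x=v_1-v_2$. Then $[F_c(v)]_s=v_2+g_s(x)$, where $g_s(x)=\min_a(c_{sa}+P_{sa1}x)$. Let $f=g_1-g_2$. Call $x$ a *crossing* if $f(x)=0$, both $g_s$ are differentiable at $x$, and $f'(x)\ne0$. Distinct regular zeros give distinct crossings.

*There are at most $n$ crossings.* Let $x_1<\dots<x_j$ be crossings. At $x_i$, the slope of the concave function $\min(g_1,g_2)$ drops from $q_i^+$ to $q_i^-$, and these two slopes belong to different states. Also $q_i^-\ge q_{i+1}^+$.

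Suppose $q_i^-=q_{i+1}^+$, and let $q_{i+1}^+$ belong to state $s$. The tangent to $g_s$ at $x_{i+1}$ then touches $g_s$ at $x_i$, so $q_i^-$ also belongs to $s$. Thus the list $q_1^+,q_1^-,\dots,q_j^+,q_j^-$ decreases strictly at each change of state. It has at least $j$ such changes, so $j\le n$.

*There can be $n$ regular zeros.* Take an alternating sequence $q_0>\dots>q_n$. Give its actions the costs $q_i^2$, and give all other actions large costs. At $x=-(q_{i-1}+q_i)$, exactly the lines with slopes $q_{i-1}$ and $q_i$ are minimal. Each $i\in[n]$ thus gives a regular zero. This proves $N=\max\{n,1\}$.

*The entropy is at most $\log N$.* Shifting the costs of state 1 shifts $f$. So all but finitely many values have at most $N$ preimages under $f$. For a composition $H$ of $j$ such maps, all but finitely many values have at most $N^j$ preimages.

For any $\alpha$, there are then at most $2N^j$ points of $H^{-1}(\alpha)$ at which $H$ is not locally constant. Indeed, for small $\delta>0$, each has its own nearby preimage of $\alpha+\delta$ or $\alpha-\delta$.

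Let $f_t$ correspond to $c_t$, and put $H_t=f_{t+1}\circ\dots\circ f_k$. The map $G_{c_1,\dots,c_k}(v)-v_2\mathbf 1$ depends only on $x$. It is affine near $x$ unless some $H_t$ is not locally constant there and sends $x$ to one of the fewer than $2A$ breakpoints of step $t$. Hence $R_k\le1+4AkN^k$. Lemma 3 gives the reverse bound on $\eta$. ∎

### A.7 Proof of Theorem 6

We show that one Bellman step sends much of a ball into a set too small to hold the image without many overlaps.

Multiply the unnormalized rows by $\sqrt{12}$ and write them as $U_{sa}=\sqrt3\,\mathbf 1^\top+X_{sa}$. The entries of $X$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Define
$$[\Phi(v)]_s=\min_{a\le10}U_{sa}v .$$
Call $v$ *regular* if the minimizing rows are unique and form an invertible matrix $U(v)$. The regular preimages of any $w$ are regular zeros of $F_c$, where $c_{sa}=-w_s/(U_{sa}\mathbf 1)$ for $a\le10$ and the other costs are large. So each $w$ has at most $N$ regular preimages.

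Draw $v$ uniformly from the Euclidean unit ball $B$, independently of $U$. With probability tending to one, $\|v\|_2\ge1-S^{-1/2}$ and $\|v\|_\infty\le S^{-1/4}$. The next two estimates hold uniformly over such $v$.

*The determinant is large.* We use the distance method of [25]. Let $\Pi$ be an orthogonal projection of rank $d\ge1$. Put $Q=\|\Pi U_{11}^\top\|_2^2$ and $\mu=\sqrt3\,\Pi\mathbf 1$. The entries of $X$ are symmetric, with variance 1 and fourth moment $9/5$. Hence
$$\mathbb EQ=d+\|\mu\|_2^2,\qquad \operatorname{Var}Q\le2d+4\|\mu\|_2^2\le4\,\mathbb EQ .$$
Chebyshev's inequality gives $\Pr(Q\le(1-\delta)d)\le4/(\delta^2d)$.

Every one-dimensional marginal of the uniform law on the unit cube has density at most $\sqrt2$ [3]; see also [12]. Thus $\Pr(Q\le t)\le\sqrt t$. It follows that $D=\max\{0,\ln(d/Q)\}$ satisfies $\mathbb ED^2=O((1+\ln d)^2)$. Taking $\delta=d^{-1/4}/2$ and using Cauchy–Schwarz,
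$$\mathbb ED\le2\delta+\Big(\frac{4\,\mathbb ED^2}{\delta^2d}\Big)^{1/2}=O\big(d^{-1/4}(1+\ln d)\big).$$

Given $v$, the rows of $U(v)$ are independent, and the law of each is at most ten times the law of $U_{11}$. The squared determinant is the product of the squared distances from each row to the span of the preceding rows. Applying the last bound conditionally, for $d=S,\dots,1$, gives
$$\mathbb E\max\Big\{0,\ \ln\frac{S!}{(\det U(v))^2}\Big\}=O(S^{3/4}\ln S).$$
By Markov's inequality, with probability tending to one, $v$ is regular and
$$(\det U(v))^2\ge S!\,e^{-S^{0.9}}.\tag{A.3}$$

*The image is small.* The variables $\xi_s=\min_{a\le10}X_{sa}v$ are independent and identically distributed, with $\mathbb E\xi_s^4\le30$. By Lyapunov's central limit theorem [13], they converge in law to the minimum of ten independent standard normal variables. This minimum has mean $\bar\xi=-1.5387\ldots$ and variance $0.3443\ldots$ [26].

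Put $\nu=0.345$. The fourth-moment bound gives convergence of the second moments. Chebyshev's inequality then gives, with probability tending to one,
$$\sum_s(\xi_s-\bar\xi)^2\le\nu S.\tag{A.4}$$
In that case $\Phi(v)$ is within distance $\sqrt{\nu S}$ of the line $\mathbb R\mathbf 1$. Also $\|\Phi(v)\|_2\le\sqrt{12}\,S$. So $\Phi(v)$ lies in a fixed cylinder $\mathcal C$ with
$$\operatorname{vol}\mathcal C=O(S)\,(\nu S)^{S/2}\operatorname{vol}B .$$

*Comparing volumes.* By Fubini's theorem and Markov's inequality, with probability tending to one over $U$, the regular points satisfying (A.3) and (A.4) form a set $E$ with at least half the volume of $B$. Changing variables on each linear piece of $\Phi$ gives
$$\tfrac12\big(S!\,e^{-S^{0.9}}\big)^{1/2}\operatorname{vol}B\le\int_E|\det U(v)|\,dv\le N\operatorname{vol}\mathcal C .$$
Hence $N\ge(e\nu)^{-S/2}e^{-o(S)}$. Since $-\frac12\log(e\nu)>0.046>1/25$, the theorem follows from Lemma 3. ∎

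## References

[1] J. Alden, R. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Oper. Res.*, 1992.

[2] N. Balaji, S. Kiefer, P. Novotný, G. Pérez, M. Shirmohammadi. On the complexity of value iteration. arXiv:1807.04920.

[3] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.

[4] H. Bar-Gera. Origin-based algorithm for the traffic assignment problem. *Transp. Sci.*, 2002.

[5] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

[6] K. Bu, Y. Zhang, Q. Luo. Depth-width trade-offs for neural networks via topological entropy. arXiv:2010.07587.

[7] D. Calderone, S. Sastry. Markov decision process routing games. *ICCPS*, 2017.

[8] Y. Chen, M. Wang. Lower bound on the computational complexity of discounted Markov decision problems. arXiv:1705.07312.

[9] D. Dobkin, R. Lipton. Multidimensional searching problems. *SIAM J. Comput.*, 1976.

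[10] D. Dobkin, R. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *J. Comput. Syst. Sci.*, 1978.

[11] M. Goemans. Smallest compact formulation for the permutahedron. *Math. Program.*, 2015.

[12] D. Hensley. Slicing the cube in $\mathbb R^n$ and probability. *Proc. Amer. Math. Soc.*, 1979.

[13] O. Kallenberg. *Foundations of Modern Probability*. Springer, 2002.

[14] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.

[15] S. Li, D. Calderone, B. Açıkmeşe. Congestion-aware path coordination game with Markov decision process dynamics. arXiv:2203.12133.

[16] X. Liu, K. Zhang, R. Yao. Markov population potential game: an alternative framework for Markovian traffic assignment. arXiv:2611.15482.

[17] S. Meiser. Point location in arrangements of hyperplanes. *Inform. Comput.*, 1993.

[18] M. Misiurewicz, W. Szlenk. Entropy of piecewise monotone mappings. *Studia Math.*, 1980.

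[19] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. arXiv:1402.1869.

[20] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[21] C. Papadimitriou, B. Peng. The complexity of non-stationary reinforcement learning. arXiv:2307.06877.

[22] V. Pliss. On a conjecture of Smale. *Differ. Uravn.*, 1972.

[23] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[24] H. Samelson, R. Thrall, O. Wesler. A partition theorem for Euclidean $n$-space. *Proc. Amer. Math. Soc.*, 1958.

[25] T. Tao, V. Vu. On random $\pm1$ matrices: singularity and determinant. *Random Struct. Algorithms*, 2006.

[26] D. Teichroew. Tables of expected values of order statistics and products of order statistics for samples of size twenty and less from the normal distribution. *Ann. Math. Statist.*, 1956.

[27] H. Tiwary, S. Weltge, R. Zenklusen. Extension complexities of Cartesian products involving a pyramid. *Inform. Process. Lett.*, 2017.

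[28] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[29] Y. Yu, D. Calderone, S. Li, L. Ratliff, B. Açıkmeşe. Variable demand and multi-commodity flow in Markovian network equilibrium. arXiv:1901.08731.
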